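# Short convergence proofs for an adaptively regularized natural gradient method

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Hu, Zhang and Wen showed that a regularized mini-batch natural gradient method converges quadratically under a local error bound, and that its adaptive version approaches stationarity almost surely. We give short, self-contained proofs of both theorems. The quadratic rate, including the original constant, follows from one comparison of model values and the triangle inequality. It needs neither a singular value decomposition nor an estimate of the gradient at the new iterate. In the global theorem, Fatou's lemma replaces the martingale convergence theory. One boundedness hypothesis of that theorem must be read along the iterates, as the original proof does, and we show by an example that this reading is necessary.**

***Index Terms*—Natural gradient method, Levenberg–Marquardt method, adaptive regularization, local error bound, quadratic convergence**

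## I. Introduction

This paper concerns the natural gradient method (NGM) for the finite-sum problem

$$\min_{\theta\in\mathbb R^n}\ h(\theta)=\frac1N\sum_{i=1}^N L(y_i,f(x_i,\theta)),\tag{1}$$

where $(x_i,y_i)$ are data, $f$ is a smooth model with values in $\mathbb R^m$, and $L$ is a smooth loss. Wu, Hu, Zhang and Wen [1] regularize a sampled Fisher information matrix (FIM) by a multiple of the residual norm. Their Theorem 1 gives almost sure global convergence. Their Theorem 2, which has the longer proof, gives a local quadratic rate for possibly nonisolated minimizers. Theorem 2 is our main target, but we reprove both and keep their numbering.

### A. Literature review

The local NGM is a weighted, sampled Levenberg–Marquardt (LM) method. For an equation $R(\theta)=0$, the LM step $d$ minimizes $\|R+R'd\|^2+\lambda\|d\|^2$. Let $r$ and $r_+$ be the distances to the solution set before and after the step. Yamashita and Fukushima [2] compared $d$ with the step to a nearest solution, which gives

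$$\|R+R'd\|^2\le O(r^4)+\lambda\,(r^2-\|d\|^2).\tag{2}$$

Under a local error bound, and for $\lambda=\|R\|^2$ or $\lambda=\|R\|$, this implies $\|d\|=O(r)$ and then $r_+=O(\|R+R'd\|+r^2)$. Discarding $-\lambda\|d\|^2$ in (2) proves the quadratic rate for $\lambda=\|R\|^2$. For $\lambda=\|R\|$, the choice in [1], it gives only order $3/2$.

Two arguments are in use for recovering order two. Fan and Yuan [3] separate the large and small singular values of the Jacobian and apply perturbation theory. This is the route of [1] and of the recent work [4]. The other argument, the shortest we know, avoids decompositions; see [5], [6] and the proof of [7, Proposition 5.1]. After bounding the step, it uses the optimality condition of the subproblem to estimate the gradient at the new iterate. A further estimate then converts this gradient bound into a distance bound.

The global analysis goes back to Bandeira, Scheinberg and Vicente [8], and to [9] for inexact function values. These papers and [1] compare the logarithm of the step parameter with an auxiliary random walk. They then invoke the convergence-or-oscillation theorem for submartingales with bounded increments.

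### B. Contribution

- We show that (2) already contains the quadratic rate. Distance to a set is 1-Lipschitz, so $\|d\|\ge|r-r_+|$ and hence $r^2-\|d\|^2\le2rr_+$. With $\lambda=O(r)$, inequality (2) gives
$$r_+^2=O(r^4+r^2r_+),\qquad\text{that is,}\qquad r_+=O(r^2).$$
Both earlier arguments start from (2), and this one line replaces everything they add to it. To our knowledge, the observation is new for the LM method. Section IV carries it out with weights and sampling, using the three-point identity familiar from proximal methods [10].
- We prove the global theorem without the auxiliary walk or any martingale convergence theorem. The gain here is more modest, since the outline remains that of [8]. The summation of step parameters is in the spirit of [11], and the stopping argument is a classical recurrence technique [12].

No lemma of [1] or of the other references is used in the proofs.

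**Notation.** Vector norms are Euclidean and matrix norms are spectral. For $A\succeq0$ we write $\|v\|_A=(v^\top Av)^{1/2}$. A batch is a nonempty subset of $[N]=\{1,\dots,N\}$. The $\sigma$-algebra $\mathcal F_k$ records everything before iteration $k$.

**Organization.** Section II defines the step. Sections III and IV treat global and local convergence, and are independent of each other.

## II. The residual, the FIM, and the NGM step

Let $J_i(\theta)$ be the Jacobian of $f(x_i,\cdot)$. Let $R_i(\theta)$ and $H_i(\theta)$ be the gradient and Hessian of $z\mapsto L(y_i,z)$ at $z=f(x_i,\theta)$. For a batch $\mathcal B$, stack the $R_i$ and the $J_i$ with $i\in\mathcal B$, and divide by $\sqrt{|\mathcal B|}$, to obtain $R_{\mathcal B}$ and $J_{\mathcal B}$. With this scaling, any bound or Lipschitz constant shared by the blocks also holds for the stack.

Put $H_{\mathcal B}=\operatorname{Diag}(H_i:i\in\mathcal B)$. The derivative of the residual and the generalized Gauss–Newton matrix are

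$$R_{\mathcal B}'=H_{\mathcal B}J_{\mathcal B},\qquad F_{\mathcal B}=J_{\mathcal B}^\top H_{\mathcal B}J_{\mathcal B}.$$

In the setting of [1, Section IV], where $\nabla_z^2L$ does not depend on $y$, $F_{\mathcal B}$ is the FIM of the batch. We omit the subscript when $\mathcal B=[N]$. Thus our $R$ is $\mathcal G/\sqrt N$ in the notation of [1].

Given $\theta_k$, a batch $\mathcal B_k$, a matrix $F_k\succeq0$ and a parameter $\sigma_k>0$, define

$$g_k=J_{\mathcal B_k}(\theta_k)^\top R_{\mathcal B_k}(\theta_k),\quad \lambda_k=\sigma_k\|R_{\mathcal B_k}(\theta_k)\|,\quad d_k=-(F_k+\lambda_kI)^{-1}g_k,\tag{3}$$

with $d_k=0$ if $g_k=0$. The step $d_k$ minimizes

$$m_k(d)=g_k^\top d+\tfrac12d^\top(F_k+\lambda_kI)d,$$

and its predicted decrease is $p_k=-m_k(d_k)=-\tfrac12g_k^\top d_k$.

## III. Global convergence of the adaptive NGM

### A. The adaptive method

**Algorithm 1** (from [1]). Fix $\theta_0$, constants $\eta_1,\gamma\in(0,1)$, and $\sigma_0,\sigma_{\min},\eta_2>0$. For $k=0,1,\dots$:

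1. Choose $\mathcal B_k$ and an approximate FIM $F_k\succeq0$, and compute (3).
2. Compute mini-batch estimates $h_k^0$ of $h(\theta_k)$ and $h_k^d$ of $h(\theta_k+d_k)$.
3. If $h_k^0-h_k^d\ge\eta_1p_k$, accept the step: $\theta_{k+1}=\theta_k+d_k$. Otherwise set $\theta_{k+1}=\theta_k$.
4. If the step is accepted and $\|g_k\|\ge\eta_2/\sigma_k$, set $\sigma_{k+1}=\max\{\gamma\sigma_k,\sigma_{\min}\}$. Otherwise set $\sigma_{k+1}=\sigma_k/\gamma$.

Let $S$ be the set of iterations at which the first case of step 4 applies.

### B. Almost sure convergence

**Assumption 1.**

(a) The function $h$ is bounded below and $\nabla h$ is $\kappa_h$-Lipschitz. For all $i$ and $k$, $\|J_i(\theta_k)\|\le\kappa_J$ and $\|R_i(\theta_k)\|\le\kappa_{\mathcal G}$.

(b) $\|F_k\|\le\kappa_{\rm fim}$ for all $k$.

(c) For some $\kappa_g>0$, the event $E_{k,G}=\{\|g_k-\nabla h(\theta_k)\|\le\kappa_g/\sigma_k\}$ satisfies $P(E_{k,G}\mid\mathcal F_k)\ge\frac12$.

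(d) Let $E_{k,O}$ be the event that both estimates in step 2 have error at most $\eta_1\|g_k\|^2/\big(8(\|F_k\|+\lambda_k)\big)$, with $0/0=0$. Then $P(E_{k,O}\mid\mathcal F_k)\ge1-\tau_k$, for constants $\tau_k\ge0$ with $\sum_k\tau_k<\infty$.

Part (d) is weaker than in [1], which also requires errors of order $\sigma_k^{-2}$. Remark 1 discusses the bounds in (a).

Put $\underline\sigma=\min\{\sigma_0,\sigma_{\min}\}$, so that $\sigma_k\ge\underline\sigma$. By (3) and (a), $\|g_k\|\le\kappa_J\lambda_k/\sigma_k$ and $\lambda_k\le\kappa_{\mathcal G}\sigma_k$. Therefore

$$\|d_k\|\le\frac{\kappa_J}{\sigma_k},\qquad p_k\ge\frac{\|g_k\|^2}{2(\|F_k\|+\lambda_k)}\ge\frac{c_1\|g_k\|^2}{\sigma_k},\tag{4}$$

where $c_1=\frac12(\kappa_{\rm fim}/\underline\sigma+\kappa_{\mathcal G})^{-1}$. In particular, on $E_{k,O}$,

$$\big|(h_k^0-h_k^d)-\big(h(\theta_k)-h(\theta_k+d_k)\big)\big|\le\tfrac12\eta_1p_k.\tag{5}$$

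**Lemma 1.** *Under Assumption 1, $\sigma_k\to\infty$ almost surely.*

*Proof.* By the Borel–Cantelli lemma, almost surely $E_{k,O}$ occurs for all large $k$. From then on, (5) shows that each accepted step lowers $h$ by at least $\eta_1p_k/2$. For $k\in S$, (4) gives $p_k\ge c_1\eta_2^2\sigma_k^{-3}$. Since $h$ is bounded below, $\sum_{k\in S}\sigma_k^{-3}<\infty$. Summing

$$\sigma_{k+1}^{-3}\le\gamma^3\sigma_k^{-3}+\gamma^{-3}\sigma_k^{-3}\mathbf 1_{\{k\in S\}}$$

and using $\gamma<1$, we obtain $\sum_k\sigma_k^{-3}<\infty$. □

**Theorem 1.** *Under Assumption 1, the iterates of Algorithm 1 satisfy $\liminf_{k\to\infty}\|\nabla h(\theta_k)\|=0$ almost surely.*

*Proof.* Fix $\xi>0$ and an integer $K\ge0$. Set $c_2=\kappa_g\kappa_J+\kappa_h\kappa_J^2/2$ and

$$\hat\sigma=\max\Big\{\frac{2\kappa_g}{\xi},\frac{2\eta_2}{\xi},\frac{8c_2}{c_1\xi^2},\frac{\sigma_{\min}}{\gamma}\Big\},\qquad T=\inf\{k\ge K:\ \|\nabla h(\theta_k)\|<\xi\ \text{ or }\ \sigma_k<\hat\sigma\}.$$

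Suppose that $K\le k<T$ and that $E_{k,G}$ and $E_{k,O}$ occur. Then $\|g_k\|\ge\xi/2\ge\eta_2/\sigma_k$, and (4) gives

$$h(\theta_k)-h(\theta_k+d_k)\ge-\nabla h(\theta_k)^\top d_k-\frac{\kappa_h}2\|d_k\|^2\ge2p_k-\frac{c_2}{\sigma_k^2}\ge\frac32p_k.$$

By (5) the step is accepted, so $\sigma_{k+1}=\gamma\sigma_k$.

For $k\ge K$, let $Y_k=\log_{1/\gamma}(\sigma_{\min\{k,T\}}/\underline\sigma)\ge0$. On the event $\{T>k\}\in\mathcal F_k$, the increment $Y_{k+1}-Y_k$ is $\pm1$. We have just shown that it is $-1$ with conditional probability at least $\frac12-\tau_k$. Off this event the increment is zero. Hence

$$\mathbb EY_{k+1}\le\mathbb EY_k+2\tau_k.$$

Since $Y_K$ is bounded, $\sup_k\mathbb EY_k<\infty$, and Fatou's lemma gives $\liminf_kY_k<\infty$ almost surely. By Lemma 1, this forces $T<\infty$ almost surely.

This holds simultaneously for all $K$ and all rational $\xi>0$. As $\sigma_k<\hat\sigma$ happens only finitely often, $\|\nabla h(\theta_k)\|<\xi$ happens infinitely often. □

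**Remark 1.** In [1], the bounds $\kappa_J$ and $\kappa_{\mathcal G}$ are stated on the level set $\{h\le h(\theta_0)\}$, but the proofs apply them at every iterate. We have assumed them in the form in which they are used. One inaccurate function estimate can move the method out of the level set, and bounds on that set alone do not suffice.

For an example, let $\theta=(u,t)$, $N=3$, $y_i=0$, and take the Gaussian loss $L(y,z)=\frac12(y-z_1-z_2z_3)^2$. Let the three outputs $f(x_i,\theta)$ be

$$(u-1,\,0,\,\chi(u)e^{2t}),\qquad(u+1,\,0,\,\chi(u)e^{2t}),\qquad(\psi(t),\,0,\,0).$$

Here $\chi$ is smooth, vanishes for $u\le\frac18$, and equals $1$ for $u\ge\frac14$. The function $\psi$ is smooth, bounded with bounded derivatives, and equals $e^{-t}$ for $t\ge0$. Then $h=(2u^2+2+\psi(t)^2)/6$. For $\theta_0=(0,\log10)$, the level set lies in $\{|u|<\frac18\}$, where all $J_i$ and $R_i$ are bounded.

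Take $\sigma_0=\sigma_{\min}=1$, $\gamma=\frac12$ and $\eta_1=\eta_2=\frac14$. Let $F_k$ be the exact FIM of the batch. It is the average outer product of the gradients of the first output components, so it is bounded.

Use $\mathcal B_0=\{1\}$, and with probability $\frac12$ use this batch for the function estimates too. (Otherwise use full batches from then on.) On this branch $\theta_1=(\frac12,\log10)$ and $\sigma_1=1$. Continue with exact function values, alternating two batches:

- Batch $\{3\}$, with $\sigma_k=1$, increases $t$ by $1/(1+e^t)$, and so increases $e^t$ by at least $\frac12$. The decrease of $h$ is at least $p_k/3$ and $\|g_k\|=e^{-2t}<\frac14$. The step is accepted and $\sigma_{k+1}=2$.
- Batch $\{1,2\}$, with $\sigma_k=2$ and $u\in[\frac14,\frac12]$, decreases $u$ by $u/(1+\lambda_k)\le e^{-2t}/2$. The decrease of $h$ is at least $2p_k/3$ and $\|g_k\|=u$. The step is accepted and $\sigma_{k+1}=1$.

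In total, $u$ decreases by at most $\frac12\sum_{j\ge1}(10+j/2)^{-2}\le\frac1{10}$. Thus $\|\nabla h(\theta_k)\|\ge\frac4{15}$ for all $k\ge1$ on this branch. Yet (c) holds with $\kappa_g=4$, and (d) holds with $\tau_0=\frac12$ and $\tau_k=0$ for $k\ge1$.

## IV. Local quadratic convergence of the NGM

**Algorithm 2** (from [1]). For $k=0,1,\dots$, choose $\mathcal B_k$, compute (3) with $\sigma_k=1$ and $F_k=F_{\mathcal B_k}(\theta_k)$, and set $\theta_{k+1}=\theta_k+d_k$.

As in [1], the set $\Theta^*$ of local minimizers of (1) is taken to be nonempty and closed. Write $\operatorname{dist}(\theta)$ for the distance to $\Theta^*$, and $B(\Theta^*,b)=\{\theta:\operatorname{dist}(\theta)<b\}$. Let $\bar\theta_k$ be a point of $\Theta^*$ nearest to $\theta_k$, and put $r_k=\|\theta_k-\bar\theta_k\|$. The hypotheses are those of [1].

**Assumption 2.** There are positive constants $b,L_{\mathcal G},\alpha_1,\alpha_2,\bar\sigma,\tau,\rho,L_F$ with the following properties.

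(a) On $B(\Theta^*,b)$, the maps $J_i$ and $H_i$ are Lipschitz, $R_i$ is $L_{\mathcal G}$-Lipschitz, and $\alpha_1I\preceq H_i\preceq\alpha_2I$. For $\theta^*\in\Theta^*$, the positive eigenvalues of $F(\theta^*)$ exceed $\bar\sigma$.

(b) $R=0$ on $\Theta^*$.

(c) $\|R(\theta)\|\ge\tau\operatorname{dist}(\theta)$ on $B(\Theta^*,b)$.

(d) At every point $\theta_k\in B(\Theta^*,b)$, the sampling rule gives $P(E_k\mid\mathcal F_k)\ge1-\delta_k>0$, where
$$E_k=\big\{\lambda_k\ge\rho\|R(\theta_k)\|\ \text{ and }\ \|F_k-F(\theta_k)\|\le L_F\lambda_k^2\big\}.$$

By (a), $\|J_i\|=\|H_i^{-1}R_i'\|\le L_{\mathcal G}/\alpha_1$. Hence $H_iJ_i$ and $H_i^{1/2}J_i$ are products of bounded Lipschitz maps. Following [1], let $L_{HJ}$ and $L_{H^{1/2}J}$ be positive Lipschitz constants for them. For every batch and every segment $[\theta,\theta+v]\subset B(\Theta^*,b)$,

$$\|R_{\mathcal B}(\theta+v)-R_{\mathcal B}(\theta)-R_{\mathcal B}'(\theta)v\|\le\frac{L_{HJ}}2\|v\|^2,\qquad\|R_{\mathcal B}'(\theta)v\|\le\sqrt{\alpha_2}\,\|v\|_{F_{\mathcal B}(\theta)}.\tag{6}$$

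We first linearize the error bound. The first value of $\kappa$ below is enough for the quadratic rate. The other two serve only to recover the constant of [1].

**Lemma 2.** *Under Assumption 2, for $\theta^*\in\Theta^*$ and $\|v\|<b$,*

$$\operatorname{dist}(\theta^*+v)\le\kappa\|v\|_{F(\theta^*)}+\frac{L_{HJ}}{2\tau}\|v\|^2,\tag{7}$$

*where $\kappa$ is any of $\sqrt{\alpha_2}/\tau$, $\ 1/\sqrt{\bar\sigma}$ and $\sqrt{\alpha_2}/(\rho\tau)$.*

*Proof.* By (b), (c) and (6),

$$\tau\operatorname{dist}(\theta^*+v)\le\|R'(\theta^*)v\|+\frac{L_{HJ}}2\|v\|^2.\tag{8}$$

The second inequality in (6) now gives the first value.

For the second value, apply (7) with the first value to the orthogonal projection $v_0$ of $v$ onto $\ker F(\theta^*)$. Then add $\|v-v_0\|\le\|v\|_{F(\theta^*)}/\sqrt{\bar\sigma}$.

The third value follows from the first if $\rho\le1$. In general, (d) provides at each point $\theta^*+tv$, $0<t\le1$, a batch satisfying both inequalities in $E_k$. There are finitely many batches, so one batch $\mathcal B$ does so along a sequence $t\downarrow0$. Dividing the first inequality by $t$ and taking limits in both gives

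$$\rho\|R'(\theta^*)v\|\le\|R'_{\mathcal B}(\theta^*)v\|,\qquad F_{\mathcal B}(\theta^*)=F(\theta^*).$$

By (6), $\rho\|R'(\theta^*)v\|\le\sqrt{\alpha_2}\|v\|_{F(\theta^*)}$. Insert this in (8). □

From now on, $\kappa$ is the smallest of the three values, and

$$a=\frac{L_{HJ}}{2\sqrt{\alpha_1}},\qquad \ell=L_F^{1/2}L_{\mathcal G}+L_{H^{1/2}J},\qquad\mu=\kappa\ell+\frac{L_{HJ}}\tau,\qquad\Gamma(r)=\kappa^2+\frac{\mu^2r}{\rho\tau}.$$

**Theorem 2.** *Let Assumption 2 hold and let $\{\theta_k\}$ be generated by Algorithm 2.*

*(i) If $r_k<\min\{b/2,\ \rho\tau\alpha_1/L_{HJ}^2\}$ and $E_k$ occurs, then*

$$r_{k+1}\le C(r_k)\,r_k^2,\qquad C(r)=a\sqrt{\Gamma(r)}+2L_{\mathcal G}\Gamma(r).$$

*(ii) Let $b^*\in(0,b]$ be sufficiently small and put $\bar b=\min\{b^*,\ \rho\tau\alpha_1/L_{HJ}^2\}$. If $\theta_k\in B(\Theta^*,\bar b/3)$, then with conditional probability at least $1-\delta_k$,*

$$\tau\rho\,r_{k+1}\le\hat C\,r_k^2,\qquad\hat C=2\sqrt{\frac{\alpha_2}{\alpha_1}}\Big(L_{HJ}+\frac{L_{\mathcal G}^2}{\bar\sigma}\Big)+\sqrt{\alpha_2}\,\ell+4L_{HJ}.$$

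Part (ii) is [1, Theorem 2] with its original constant. There too, $b^*$ is an unspecified sufficiently small radius. The explicit ball in (i) contains $B(\Theta^*,\bar b/3)$ for every choice of $b^*$.

*Proof.* Write $r=r_k$, $r_+=r_{k+1}$, $\lambda=\lambda_k$, $M=F_k+\lambda I$ and $v=\theta_{k+1}-\bar\theta_k$. If $r=0$, then $d_k=0$ and both claims are trivial. Let $r>0$. On $E_k$, Assumption 2 gives

$$\rho\tau r\le\lambda\le L_{\mathcal G}r.\tag{9}$$

We bound $\|v\|_M$ from above and from below.

*Upper bound.* With the batch quantities evaluated at $\theta_k$, the function

$$\varphi(d)=\big\|H_{\mathcal B_k}^{-1/2}(R_{\mathcal B_k}+R_{\mathcal B_k}'d)\big\|^2+\lambda\|d\|^2$$

differs from $2m_k(d)$ by a constant. Thus $\varphi(d)-\varphi(d_k)=\|d-d_k\|_M^2$ for all $d$. By (b) and (6), $\varphi(\bar\theta_k-\theta_k)\le a^2r^4+\lambda r^2$. By the triangle inequality, $\varphi(d_k)\ge\lambda\|d_k\|^2\ge\lambda(r-r_+)^2$. Subtracting,

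$$\|v\|_M^2\le a^2r^4+\lambda r^2-\lambda(r-r_+)^2\le a^2r^4+2L_{\mathcal G}r^2r_+.\tag{10}$$

The first inequality in (10) also gives $\|v\|^2\le r^2+a^2r^3/(\rho\tau)\le\frac54r^2$, so $\|v\|\le2r<b$.

*Lower bound.* The Lipschitz continuity of $H^{1/2}J$, followed by $E_k$ and (9), gives

$$\|v\|_{F(\bar\theta_k)}\le\|v\|_{F(\theta_k)}+L_{H^{1/2}J}\,r\|v\|\le\|v\|_{F_k}+\ell r\|v\|.$$

Lemma 2 at $\theta^*=\bar\theta_k$ therefore yields $r_+\le\kappa\|v\|_{F_k}+\mu r\|v\|$. By the Cauchy–Schwarz inequality and (9),

$$r_+^2\le\Big(\kappa^2+\frac{\mu^2r^2}\lambda\Big)\big(\|v\|_{F_k}^2+\lambda\|v\|^2\big)\le\Gamma(r)\,\|v\|_M^2.\tag{11}$$

By (10) and (11), the ratio $q=r_+/r^2$ satisfies $q^2\le a^2\Gamma(r)+2L_{\mathcal G}\Gamma(r)\,q$. Hence $q\le C(r)$, which proves (i).

For (ii), we have $\rho\tau\kappa\le\sqrt{\alpha_2}$ and $\kappa^2\le1/\bar\sigma$, and (9) gives $\rho\tau\le L_{\mathcal G}$. Thus

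$$\tau\rho\,C(0)\le\frac12\sqrt{\frac{\alpha_2}{\alpha_1}}\,L_{HJ}+\frac{2L_{\mathcal G}^2}{\bar\sigma}<\hat C.$$

Since $C$ is continuous and increasing, we may take any $b^*\in(0,b]$ with $\tau\rho\,C(b^*/3)\le\hat C$. Finally, $E_k$ has conditional probability at least $1-\delta_k$. □

**Remark 2.** The last step of the proof in [1] uses $\|R_{\mathcal B_k}(\theta_{k+1})\|\ge\rho\|R(\theta_{k+1})\|$, whereas $E_k$ supplies this comparison only at $\theta_k$. The proof above does not need it.

**Remark 3.** If the value of the constant is unimportant, one can take $\kappa=\sqrt{\alpha_2}/\tau$, and the eigenvalue condition in (a) is never used. The second inequality in $E_k$ can then also be weakened to $F(\theta_k)\preceq c\,(F_k+\lambda_kI)$ for a fixed $c$. Indeed, this gives $\|v\|_{F(\theta_k)}\le\sqrt c\,\|v\|_M$, so (11) holds with another bounded factor, while (10) is unchanged.

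## V. Conclusion

The quadratic rate of the regularized NGM comes from the two bounds (10) and (11) on a single quantity. The essential step is to keep the regularization term in the model comparison, because a step that nearly reaches the solution set cannot be much shorter than the distance to that set. Almost sure convergence follows from a bound on the expectation of the stopped logarithm of the regularization parameter.
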